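\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ep}{\epsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\gE}{\gamma_{\mathrm{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ms}{\mathsf{M}}
\newcommand{\Ks}{\mathsf{K}}
\newcommand{\gf}{\mathfrak{g}}

\title{Sharp asymptotics of exact and entropic Wasserstein distances\\ between finite samples of Gaussian processes}
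\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compute the exact and entropic optimal transport costs between two samples of $N$ paths from centered Gaussian processes. Let $\ep_N$ be the regularization parameter at which the entropic coupling of the two processes has mutual information $\log N$. We prove that the expected squared $2$-Wasserstein distance between the samples is the transport cost of this coupling plus
$\ep_N[\frac12\log(2\pi\sigma^2)+\chi+1-2\gE+o(1)]$.
Here $\gE$ is Euler's constant, and $\sigma,\chi$ are explicit functions of the singular values of the RKHS cross-covariance operator. We assume only that this operator has infinite rank. The formula also holds for standard Gaussian samples in $\R^d$ when $d$ and $N$ tend to infinity at {\it any relative speed}. For the entropic cost we prove a {\it phase transition} at $\ep_N$, and we determine the cost to the same precision in both phases and in the critical window. In particular, the empirical entropic cost has bias $o(\ep)$ if and only if $\log N$ exceeds the mutual information by a diverging multiple of $\sigma$.
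\end{abstract}

\section{Introduction}

The subject of this work is optimal transport between the empirical measures of two Gaussian processes. We ask what the exact and entropic Wasserstein distances between $N$ sample paths of one process and $N$ sample paths of the other actually measure. The answer is given in terms of the reproducing kernel Hilbert space (RKHS) cross-covariance operator used by Minh \cite{Minh22}, and it involves the closed form of the entropic cost on Hilbert space \cite{Minh23} in two different ways.

Entropic regularization is valued in statistics because, for fixed $\ep>0$, the cost between empirical measures converges at the rate $N^{-1/2}$ \cite{Genevay,Mena,RS}. The constants deteriorate as $\ep\to0$. For Gaussian processes, \cite{Minh22} obtains the dimension-independent error $O(\ep^{-1}N^{-1/2})$ for a different estimator, which inserts sample covariances into the Gaussian formula. Its results on the exact distance require one RKHS to be finite-dimensional. This leaves open how much of the improvement is due to regularization, how many paths are needed when the samples themselves are transported, and what happens when there are too few.

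For the exact distance, the last question is the random matching problem in infinite dimension. For Gaussian measures, the order of magnitude of the empirical Wasserstein error is known under regularity assumptions \cite{BLG,Lei}. Boissard and Le Gouic \cite{BLG} leave open the sharp constant. Recent work extends the rates to It\^o processes \cite{HY}, and \cite{Coste} locates the constant for Wiener measure in the uniform norm within a factor of four. We show that in the Hilbert norm the problem can be solved well beyond the leading constant.

{\bf Contributions of this work}.
\begin{enumerate}
\item We give an expansion of the expected matching cost with error $o(\ep_N)$, with {\it no assumption on the decay} of the singular values (Section \ref{sec:exact}). This precision is enough to distinguish $N$ from $1.01N$. For two samples of Brownian paths in $L^2[0,1]$ the cost is
\[
\frac{16\pi\,\Gamma(1/4)^{-4}}{\log N-\frac12\log\log N+\frac12\log\frac2\pi+2\gE-1-\chi+o(1)},
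\]
where $\chi\in[0,\frac12]$ is given by Eq.~\eqref{eq:chi}.
\item We show that the empirical entropic cost has a {\it freezing transition} when $\log N$ equals the mutual information $I(\ep)$ of the entropic coupling. We compute the cost in the frozen phase and in the critical window, and deduce a necessary and sufficient condition on the sample size (Section \ref{sec:entropic}).
\item We show that these results persist when the paths are observed at sufficiently many random points. For Brownian motion, a power of $\log N$ points is enough (Section \ref{sec:sites}).
\end{enumerate}

{\bf Notation}. $\Hc$ is a real separable Hilbert space, $\Phi$ is the standard normal distribution function, and $\gE$ is Euler's constant. The letters $c,C$ denote positive constants that may change from line to line. {\it All proofs are collected in Section \ref{sec:proofs}}.

\section{Background and previous work}

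For probability measures $\mu_1,\mu_2$ on $\Hc$ with finite second moments and $\ep\ge0$, let
\[
\OT^\ep(\mu_1,\mu_2)=\min_{\pi}\big\{\bE_\pi\|x-y\|^2+\ep\,\KL(\pi\|\mu_1\otimes\mu_2)\big\},
\]
where $\pi$ ranges over the couplings of $\mu_1$ and $\mu_2$. Thus $\OT^0=W_2^2$.

Let $\mu_i=\Ncal(0,C_i)$, and let $s_1\ge s_2\ge\cdots$ be the nonzero singular values of $C_1^{1/2}C_2^{1/2}$. They are summable. Suppose that $\Hc=L^2(T,\nu)$ and that $\mu_i$ is the law of a process with continuous covariance function $K^i$. Then the $s_k$ are also the singular values of the RKHS cross-covariance operator \cite{Minh22}
\[
R_{12}=\int_TK^1_x\otimes K^2_x\,d\nu(x):\Hc_{K^2}\to\Hc_{K^1}.
\]
For $b\ge0$ define
\[
\rho(b)=\frac{2b}{1+\sqrt{1+4b^2}},\quad h(b)=\frac{b\rho(b)}2=\frac{\sqrt{1+4b^2}-1}4,\quad J=-\frac12\log(1-\rho^2),\quad\phi=2h-J .
\]
Direct computation gives
\begin{equation}\label{eq:identities}
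b=\frac{\rho}{1-\rho^2},\quad\phi'=\rho,\quad J'=b\rho',\quad\frac{b\rho'}{\rho}=\frac1{\sqrt{1+4b^2}},\quad bJ'=b^2\phi''=\frac{\rho^2}{1+\rho^2}.
\end{equation}

\begin{theorem}[\textbf{Entropic cost between Gaussian measures}, \cite{Minh23}]\label{thm:closed}
For every $\ep>0$,
\[
\OT^\ep(\mu_1,\mu_2)=\tr(C_1)+\tr(C_2)-\ep\sum_k\phi(2s_k/\ep).
\]
As $\ep\to0$, this converges to $W_2^2(\mu_1,\mu_2)=\tr(C_1)+\tr(C_2)-2\sum_ks_k$.
\end{theorem}

{\bf Related work}. The idea that choosing among $N$ random points provides $\log N$ nats of information comes from source coding; see \cite{SLY,BWO} for its form with both marginals prescribed. Half-logarithmic corrections are familiar there for product sources \cite{ZYW}. Leading constants for optimal and random {\it quantization} of Gaussian measures on Hilbert space are in \cite{LP,Dereich}. In quantization, there is no limit on the mass that a point may receive.

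For matching in the unit cube, with $N\to\infty$ first and then $d\to\infty$, Talagrand \cite{Talagrand} found the leading term. The mean field theory of M\'ezard and Parisi \cite{MP} predicts a relative correction $(1-2\gE)/d$; see \cite[Eqs.~(1), (7), (9)]{HBM}. This is the constant in our formula. The mean field theory is rigorous for independent edge costs \cite{Aldous,Wastlund}. From that literature we borrow local weak convergence \cite{AS}, the penalty for unmatched vertices \cite{Wastlund}, and the solution of the recursion for exponential weights \cite{GNS}. The transition in Section \ref{sec:entropic} is analogous to those of the random energy model \cite{Derrida} and of importance sampling \cite{CD}, where there is one normalization constraint instead of $2N$.

The main work here is to pass from Gaussian samples, whose edge costs are dependent and whose points are not statistically equivalent, to the mean field model. This rests on a local limit theorem relative to arbitrary product sets, on a way of completing partial matchings that uses the positivity of Mehler's kernel, and on a second entropic transport problem that produces $\chi$.

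\section{Mutual information and effective dimension}\label{sec:setting}

{\bf Assumption 1}. $\mu_i=\Ncal(0,C_i)$, $i=1,2$, with $C_1^{1/2}C_2^{1/2}\neq0$. The paths $\xi^i_1,\dots,\xi^i_N\sim\mu_i$ are all independent, and $\hat\mu_i=\frac1N\sum_{j}\delta_{\xi^i_j}$.

\medskip
For $\ep>0$ put $b_k=2s_k/\ep$, $\rho_k=\rho(b_k)$, and
\begin{equation}
I=I(\ep)=-\frac12\sum_k\log(1-\rho_k^2),\qquad\sigma^2=\sigma^2(\ep)=\sum_k\frac{\rho_k^2}{1+\rho_k^2}.
\end{equation}
By \eqref{eq:identities}, $I(\ep)=\frac{d}{d\ep}\OT^\ep(\mu_1,\mu_2)$, which is the mutual information of the optimal entropic coupling. Also $\sigma^2=-\ep I'(\ep)$, and we regard this number as an effective dimension. Since $I$ decreases continuously from $\infty$ to $0$, for $N\ge2$ there is a unique $\ep_N$ with
\begin{equation}
I(\ep_N)=\log N.
\end{equation}

Let $d\le\infty$ be the number of the $s_k$, and let $\mu$ be the standard Gaussian measure on $\R^d$. Let $\gamma$ be the coupling of $\mu$ with itself under which the pairs $(x_k,y_k)$ are independent and Gaussian with correlations $\rho_k$. Define
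\begin{equation}
u(x)=\sum_k\frac{\rho_k^2\,(x_k^2-1)}{2(1+\rho_k^2)},\qquad v_k=\frac{\rho_k^2}{\sqrt2\,\sigma(1+\rho_k^2)},\qquad B=\mathrm{diag}\Big(\frac{\rho_k^2}{1-\rho_k^4}\Big).
\end{equation}
Comparing term by term with $\sigma^2$ gives $\|v\|^2\le\frac14$ and $\sum_kv_k^2/B_{kk}\le\frac12$. Hence $B-v\otimes v\ge0$, and we set
\begin{equation}\label{eq:chi}
\chi=\chi(\ep)=\|v\|^2+\tr\,\phi(B)-\tr\,\phi(B-v\otimes v).
\end{equation}
Since $0\le\phi'\le1$, we have $\|v\|^2\le\chi\le2\|v\|^2\le\frac12$.

All limits below are taken along sequences in which $N$, $\ep$, and possibly $C_1,C_2$ vary. We require that no single coordinate carry a positive fraction of the information.

\medskip
{\bf Assumption 2}. Along the sequence, $\log(2+s_1/\ep)=o(I(\ep))$.

\medskip
This holds for {\it every fixed pair with $d=\infty$} as $\ep\to0$, and thus for $\ep=\ep_N$ as $N\to\infty$. Indeed, $J(b)=\frac12\log(1+b)+O(1)$, so $I(\ep)\ge\frac n2\log\frac1\ep-O_n(1)$ for each $n$. It also holds at $\ep_N$ for standard Gaussian measures on $\R^d$ whenever $d,N\to\infty$, since then $J(b_1)=(\log N)/d$.

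\section{Wasserstein distance between finite samples}\label{sec:exact}

\begin{theorem}[\textbf{Optimal matching of Gaussian samples}]\label{thm:exact}
Let Assumptions 1 and 2 hold with $\ep=\ep_N$. With $\rho_k,\sigma,\chi$ evaluated at $\ep_N$,
\[
\bE W_2^2(\hat\mu_1,\hat\mu_2)=W_2^2(\mu_1,\mu_2)+2\sum_ks_k(1-\rho_k)+\ep_N\Big[\frac12\log(2\pi\sigma^2)+\chi+1-2\gE+o(1)\Big].
\]
Moreover, $\bE W_2^2(\hat\mu_1,\mu_2)=\bE W_2^2(\hat\mu_1,\hat\mu_2)+O(\ep_N)$.
\end{theorem}

The first two terms add up to $\OT^{\ep_N}(\mu_1,\mu_2)-\ep_N\log N$, the transport cost of the entropic coupling. For standard Gaussian measures on $\R^d$, all $\rho_k$ equal $\rho=(1-N^{-2/d})^{1/2}$, and $\ep_N=2N^{-2/d}/\rho$. In that case $\chi\to0$ if $\log N=o(d)$, and $\chi\to\frac12$ if $d=o(\log N)$.

\begin{corollary}[\textbf{Polynomial decay and Brownian motion}]\label{cor:BM}
Let $C_1,C_2$ be fixed, with $s_k\sim c_0k^{-\alpha}$ and $\alpha>1$. Put $c_\alpha=\frac12\mathrm{Beta}(1-\frac1{2\alpha},\frac1\alpha)$. Then
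\[
\bE W_2^2(\hat\mu_1,\hat\mu_2)-W_2^2(\mu_1,\mu_2)\sim\frac{2c_0c_\alpha^\alpha}{\alpha-1}(\log N)^{1-\alpha},
\]
and the same holds with $\mu_2$ in place of $\hat\mu_2$. If $\mu_1=\mu_2$ is Wiener measure on $L^2[0,1]$, then
\[
\bE W_2^2(\hat\mu_1,\hat\mu_2)=\frac{c_W}{\log N-\frac12\log\log N+\frac12\log\frac2\pi+2\gE-1-\chi(\ep_N)+o(1)},\qquad c_W=\frac{16\pi}{\Gamma(1/4)^4}.
\]
\end{corollary}

{\bf Discussion}. The terms in brackets in Theorem \ref{thm:exact} have the following meaning. Under $\gamma$, the log-likelihood ratio of a pair fluctuates on the scale $\sigma$, whereas most pairs of an optimal matching lie within $O(1)$ of a common level. Conditioning on that level costs $\frac12\log(2\pi\sigma^2)$ nats. The conditioning distorts the marginals, and restoring them costs $\chi$. This is a Gaussian entropic transport problem for the {\it squared} coordinates, which is why $\phi$ appears again in \eqref{eq:chi}. The constant $1-2\gE$ comes from the local competition for partners.

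For a fixed pair with $d=\infty$, the Gaussian Poincar\'e inequality shows that the empirical cost has variance $O(1/N)$, while $\ep_N=N^{-o(1)}$. The expansion therefore also holds in probability.

\section{Entropic Wasserstein distance between finite samples}\label{sec:entropic}

Below $\ep_N$, the empirical cost is governed by the population coupling at $\ep_N$, whatever regularization is chosen.

\begin{theorem}[\textbf{Frozen phase}]\label{thm:frozen}
There is a universal function $\gf:[0,1)\to\R$, with $\gf(0)=2\gE-1$, such that the following holds. Under the assumptions of Theorem \ref{thm:exact}, for each fixed $a\in[0,1)$,
\[
\bE\,\OT^{a\ep_N}(\hat\mu_1,\hat\mu_2)=\OT^{\ep_N}(\mu_1,\mu_2)-\ep_N\Big[(1-a)\log N-\frac12\log(2\pi\sigma^2)-\chi+\gf(a)+o(1)\Big].
\]
\end{theorem}

The function $\gf$ is defined in Eq.~\eqref{eq:g} through a recursion on a Poisson tree. We have a closed form only at $a=0$. To describe the transition itself, define for $t\in\R$
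\begin{equation}\label{eq:Psi}
\Psi_\ep(t)=\min_\pi\Big\{\KL(\pi\|\gamma)-\bE_\pi\log\Phi\Big(t-\frac{u(x)+u(y)}\sigma\Big)\Big\},
\end{equation}
where $\pi$ ranges over the couplings of $\mu$ with itself.

\begin{theorem}[\textbf{Critical window}]\label{thm:window}
Let Assumptions 1 and 2 hold, and suppose that $t=(\log N-I(\ep))/\sigma(\ep)$ stays bounded. Then
\[
\bE\,\OT^\ep(\hat\mu_1,\hat\mu_2)=\OT^\ep(\mu_1,\mu_2)+\ep\,[\Psi_\ep(t)+o(1)].
\]
Furthermore, $-\log\Phi(t)\le\Psi_\ep(t)\le-\bE\log\Phi(t+Z)+o(1)$, where $Z\sim\Ncal(0,1)$.
\end{theorem}

\begin{corollary}[\textbf{Sharp sample complexity}]\label{cor:threshold}
Under Assumptions 1 and 2,
\[
\frac{\bE\,\OT^\ep(\hat\mu_1,\hat\mu_2)-\OT^\ep(\mu_1,\mu_2)}{\ep}\to0\quad\Longleftrightarrow\quad\frac{\log N-I(\ep)}{\sigma(\ep)}\to+\infty .
\]
If the ratio on the right tends to $-\infty$, then the ratio on the left tends to $+\infty$.
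\end{corollary}

{\bf Discussion}. For Brownian motion the threshold is $N=\exp((1+o(1))\sqrt{c_W/\ep})$. The polynomial dependence on $1/\ep$ in \cite{Minh22} is thus a benefit of the Gaussian fit, and regularization alone does not provide it.

Debiasing makes the requirement stronger. Let $C_1=C_2$, and consider the empirical Sinkhorn divergence $\hat S=\OT^\ep(\hat\mu_1,\hat\mu_2)-\frac12\sum_i\OT^\ep(\hat\mu_i,\hat\mu_i)$, whose population value is $0$. The identity coupling gives $\OT^\ep(\hat\mu_i,\hat\mu_i)\le\ep\log N$. By \eqref{eq:reduction}, \eqref{eq:Jensen} below and Theorem \ref{thm:closed},
\[
\bE\hat S/\ep\ge I+\sum_k\frac{\rho_k}{1+\rho_k}-\log N\ge I+\sigma^2-\log N .
\]
At $\log N\approx I+\sigma^2/2$, the entropic cost has bias $o(\ep)$, while the bias of $\hat S$ divided by $\ep$ diverges.

\section{Paths observed at finitely many points}\label{sec:sites}

Consider the sampling scheme of \cite{Minh22}. Here $T$ is a $\sigma$-compact metric space, $\nu$ is a Borel probability measure, and the $K^i$ are continuous with $K^i(x,x)\le\kappa_i^2$. Let $x_1,\dots,x_m$ be drawn independently from $\nu$, independently of the paths. Let $\hat\mu_i^{(m)}$ be the empirical measure of the $N$ vectors $m^{-1/2}(\xi^i_j(x_l))_{l\le m}\in\R^m$.

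\begin{proposition}[\textbf{Discretization error}]\label{prop:sites}
For all $\ep\ge0$, $m\ge1$ and $N\ge2$,
\[
\big|\bE\,\OT^\ep(\hat\mu^{(m)}_1,\hat\mu^{(m)}_2)-\bE\,\OT^\ep(\hat\mu_1,\hat\mu_2)\big|\le2\kappa_1\kappa_2\sqrt{\frac{2\log N}m}.
\]
\end{proposition}

For Brownian motion, $\ep_N\sim c_W(\log N)^{-2}$. The two-sample expansions above therefore remain valid as soon as $m/(\log N)^5\to\infty$.

\section{Proofs of main results}\label{sec:proofs}

We repeatedly use Bernstein's inequality for independent standard normal $G_k$ and real $e_k$:
\begin{equation}\label{eq:Bernstein}
\bP\Big(\Big|\sum_ke_k(G_k^2-1)\Big|>\ell\Big)\le2\exp\Big(-c\min\Big\{\frac{\ell^2}{\sum_ke_k^2},\frac\ell{\max_k|e_k|}\Big\}\Big).
\end{equation}

\subsection{Reduction to an assignment problem}

The density of $\gamma$ with respect to $\mu\otimes\mu$ is $e^\iota$, where
\begin{equation}\label{eq:iota}
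\iota(x,y)=\sum_k\big[b_kx_ky_k-h(b_k)(x_k^2+y_k^2-2)-\phi(b_k)\big].
\end{equation}
Let $X_1,\dots,X_N,Y_1,\dots,Y_N$ be independent with law $\mu$. For a function $w$, write $w_{ij}=w(X_i,Y_j)$ and
\[
A_a(w)=\frac1N\bE\max_P\sum_{i,j}P_{ij}(w_{ij}-a\log P_{ij}),
\]
where $P$ ranges over doubly stochastic matrices. By the singular value decomposition, the array $\la\xi^1_i,\xi^2_j\ra$ has the law of $\sum_ks_kX_{ik}Y_{jk}$. Terms depending on only one of the two points contribute the same amount for every $P$. Hence \eqref{eq:iota} and Theorem \ref{thm:closed} give the exact identity
\begin{equation}\label{eq:reduction}
\bE\,\OT^{a\ep}(\hat\mu_1,\hat\mu_2)=\OT^\ep(\mu_1,\mu_2)+a\ep\log N-\ep A_a(\iota).
\end{equation}
For $a\le1$, row $i$ contributes at most $\log\sum_je^{\iota_{ij}}$. By Jensen's inequality,
\begin{equation}\label{eq:Jensen}
A_a(\iota)\le\log N .
\end{equation}

We put $w^0=\iota-L$ and treat two cases together:
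\begin{itemize}
\item[(F)] $I=\log N$, $\ 0\le a<1$, $\ L=\log N-\log(\sqrt{2\pi}\sigma)$;
\item[(W)] $\log N=I+t\sigma$ with $t$ bounded, $\ a=1$, $\ L=\log N$.
\end{itemize}
We must show that $A_a(w^0)=\gf(a)-\chi+o(1)$ in case (F), and that $A_1(w^0)=-\Psi_\ep(t)+o(1)$ in case (W). Constants may depend on $a$ and on the bound for $|t|$. All estimates are meant far enough along the sequence.

We may assume $d<\infty$. To see this, fix $N$, keep the first $n$ singular values, and let $n\to\infty$. Since $\sum s_k<\infty$, the quantities $A_a(\iota),I,\sigma,\chi$ converge locally uniformly in $\ep$, and $\ep_N$ converges. So does $\Psi_\ep(t)$: a coupling can be projected onto the first $n$ coordinates, or extended by $\gamma$ on the others, without increasing its relative entropy, while $u$ converges in $L^2(\mu)$ and $(\log\Phi)'$ grows at most linearly. It thus suffices to truncate each term of the sequence far enough.

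Note that $\sigma^2\le\sum_k\rho_k^2\le2\min(\sigma^2,I)$, so $I\sim\log N$ in both cases. For $s\ge0$, let $\Delta(s)=I(\ep)-I(e^s\ep)$. Its derivative $\sigma^2(e^s\ep)$ is decreasing. It is at least $e^{-2s}\sigma^2$, because $\rho(\beta b)\ge\beta\rho(b)$ for $\beta\le1$. Let $s_*$ solve $\Delta(s_*)=I/2$. From $J(b)\le b^2/2$ and $b_k\le(1+b_1)\rho_k$ we get $I(e^s\ep)\le e^{-2s}(1+b_1)^2I$, and so $s_*\le\log(2+2b_1)$. With Assumption 2, this gives
\begin{equation}\label{eq:Delta}
\Delta\text{ is concave},\qquad\Delta(1)\ge e^{-2}\sigma^2,\qquad s_*=o(I),\qquad\sigma^2\ge\frac I{2s_*}\to\infty .
\end{equation}

\subsection{A local limit theorem on product sets}

Let $\Ms$ be the operator on $L^2(\mu)$ with kernel $e^\iota$. By Mehler's formula, it is diagonal in the Hermite basis, with eigenvalues $\rho^{\mathbf n}=\prod_k\rho_k^{n_k}$. Therefore
\begin{equation}\label{eq:positive}
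\la f,\Ms f\ra\ge\Big(\int f\,d\mu\Big)^2\qquad\text{for real }f.
\end{equation}

\begin{lemma}\label{lem:osc}
For real $\omega$, the operator on $L^2(\mu)$ with kernel $\exp(\iota+\ii\omega\sum_kb_kx_ky_k)$ has norm at most $(1+\omega^2)^{-\sigma^2/4}$.
\end{lemma}

\begin{proof}
Consider one coordinate and put $\alpha=(b^2+1/4)^{1/2}$. On $L^2(\R,dx)$ the operator becomes $U_\omega$, with kernel $c_b\exp(-\alpha(x^2+y^2)/2+(1+\ii\omega)bxy)$. Up to conjugation by a function of modulus one, $U_\omega U_\omega^*$ has kernel
\[
c_b'\exp\big(-p(x+x')^2-q(x-x')^2\big),\qquad p=\frac1{16\alpha},\quad q=\frac{\alpha^2+b^2\omega^2}{4\alpha},
\]
where $c_b'$ does not depend on $\omega$. This kernel has the positive eigenfunction $\exp(-2\sqrt{pq}\,x^2)$, with eigenvalue $c_b'\sqrt\pi/(\sqrt p+\sqrt q)$. By Schur's test, this eigenvalue is its norm. Since $\|U_0\|=1$ and $\rho=b/(\frac12+\alpha)$,
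\[
\|U_\omega\|^2=\frac{\frac12+\alpha}{\frac12+\sqrt{\alpha^2+b^2\omega^2}}\le(1+\rho^2\omega^2)^{-1/2}\le(1+\omega^2)^{-\rho^2/2}.
\]
Take the tensor product and use $\sum\rho_k^2\ge\sigma^2$.
\end{proof}

Write
\[
R(x,y)=\iota(x,y)-I-u(x)-u(y),\qquad[f]^2=\la|f|,\Ms|f|\ra+\sigma^{-10}\|f\|_\infty^2 .
\]
The next lemma says that, when tested against products $f(x)g(y)$, the variable $R$ behaves like an independent $\Ncal(0,\sigma^2)$ variable.

\begin{lemma}[\textbf{Local limit theorem}]\label{lem:LLT}
Let $\tau,f,g$ be real measurable functions and let $|\lambda|\le\log\sigma$. Write $f_\zeta=fe^{\zeta\tau/\sigma}$, and suppose that $f,g,f_\lambda,g_\lambda$ are bounded. The image of the measure $f(x)g(y)\,d\gamma$ under $R(x,y)+\tau(x)+\tau(y)$ has a continuous density $\mathsf p$, and for all $\ell\in\R$,
\[
\Big|\sqrt{2\pi}\sigma\,\mathsf p(\ell)-\bE_\gamma\Big[f(x)g(y)e^{-(\ell-\tau(x)-\tau(y))^2/2\sigma^2}\Big]\Big|\le C\sigma^{-0.7}e^{\lambda^2/2-\lambda\ell/\sigma}[f_\lambda][g_\lambda].
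\]
\end{lemma}

\begin{proof}
For complex $z$ in a small fixed disc, let $\iota_z,\rho_{z,k},\Ms_z$ be obtained by replacing each $b_k$ with $(1+z)b_k$. On this disc, $|1+4b^2(1+z)^2|\ge c(1+b)^2$. By \eqref{eq:identities} and $1-\rho_k\ge1/(2+2b_k)$,
\begin{equation}\label{eq:rhoz}
|\log(\rho_{z,k}/\rho_k)|\le\frac{C|z|}{1+b_k}\le C|z|\log(1/\rho_k).
\end{equation}
In particular $|\rho_{z,k}|\le\rho_k^{1/2}$. Mehler's formula thus still applies, and $\Ms_z$ is a contraction with eigenvalues $\rho_z^{\mathbf n}$ in the Hermite basis.

Since $bh'-h=\rho^2/(2+2\rho^2)$, we have $R=\partial_z\iota_z|_{z=0}$. The second $z$-derivatives of $h((1+z)b_k)$ and $\phi((1+z)b_k)$ are $O(\rho_k^2)$, by $h''=(1+4b^2)^{-3/2}$ and \eqref{eq:identities}. By Cauchy's estimate, so are the third derivatives on a smaller disc. Taylor's formula in \eqref{eq:iota} gives
\begin{equation}\label{eq:tilt}
\iota+zR=\iota_z+e_z(x)+e_z(y)+\Lambda(z),
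\end{equation}
where $e_z(x)=\sum_ke_{z,k}(x_k^2-1)$, $|e_{z,k}|\le C|z|^2\rho_k^2$, and $\Lambda(z)=\sigma^2z^2/2+O(\sigma^2|z|^3)$.

Let $z=\zeta/\sigma$ with $|\zeta|\le2\sigma^{0.1}$. We claim that, for bounded complex $F,G$,
\begin{equation}\label{eq:mgf}
\big|e^{-\zeta^2/2}\bE_\gamma[F(x)G(y)e^{zR}]-\bE_\gamma[F(x)G(y)]\big|\le C\sigma^{-0.7}[F][G].
\end{equation}
By \eqref{eq:tilt}, the first term equals $(1+O(\sigma^{-0.7}))\int Fe^{e_z}\,\Ms_z(Ge^{e_z})\,d\mu$. We simplify the integral in three steps.

First, $\sum_k|e_{z,k}|^2\le C\sigma^{-1.6}$. Hence $\|e^{e_z}\|_4\le C$, and by \eqref{eq:Bernstein} the set $\{|e_z|>\sigma^{-0.7}\}$ has measure at most $C\exp(-c\sigma^{0.2})$. We may therefore replace $e^{e_z}$ by $1+\eta$, with $\|\eta\|_\infty\le C\sigma^{-0.7}$, at a cost of $O(\sigma^{-20})\|F\|_\infty\|G\|_\infty$.

Second, \eqref{eq:rhoz} gives $|\rho_z^{\mathbf n}-\rho^{\mathbf n}|\le\sigma^{-0.7}\rho^{\mathbf n}+\sigma^{-20}$, as one sees by distinguishing whether $\rho^{\mathbf n}\ge\sigma^{-50}$. By the Cauchy--Schwarz inequality in the Hermite basis and the positivity of the kernel of $\Ms$, replacing $\Ms_z$ by $\Ms$ costs $C\sigma^{-0.7}[F][G]$.

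Third, removing $\eta$ costs at most $C\sigma^{-0.7}\la|F|,\Ms|G|\ra\le C\sigma^{-0.7}[F][G]$. This proves \eqref{eq:mgf}.

Now let $\zeta=\lambda+\ii\omega$. Use \eqref{eq:tilt} at the real point $\lambda/\sigma$, and apply Lemma \ref{lem:osc} to $\iota_{\lambda/\sigma}$ with frequency $\omega/(\sigma+\lambda)$. As $R-\sum b_kx_ky_k$ is a function of $x$ plus a function of $y$, we obtain
\[
\big|\bE_\gamma[f_\zeta(x)g_\zeta(y)e^{\zeta R/\sigma}]\big|\le Ce^{\lambda^2/2}\|f_\lambda\|_\infty\|g_\lambda\|_\infty\Big(1+\frac{\omega^2}{4\sigma^2}\Big)^{-\sigma^2/16}.
\]
The last factor has integral $O(\sigma^{-20})$ over $|\omega|>\sigma^{0.1}$. So the density exists, and
\[
e^{\lambda\ell/\sigma}\mathsf p(\ell)=\frac1{2\pi\sigma}\int e^{-\ii\omega\ell/\sigma}\,\bE_\gamma[f_\zeta(x)g_\zeta(y)e^{\zeta R/\sigma}]\,d\omega .
\]
The Gaussian term of the lemma has the same representation with $e^{\zeta^2/2}$ in place of $e^{\zeta R/\sigma}$. Compare the two integrals, using \eqref{eq:mgf} for $|\omega|\le\sigma^{0.1}$.
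\end{proof}

Taking $f=g=1$, $\tau=u$ and $\lambda=0$ shows that the density of $\iota$ under $\gamma$ is at most $C/\sigma$. Consequently,
\begin{equation}\label{eq:intensity}
N\,\bP(w^0_{11}\in d\ell)\le Ce^{-\ell}d\ell\ \text{ in case (F)},\qquad N\,\bP(w^0_{11}\in d\ell)\le\frac C\sigma e^{-\ell}d\ell\ \text{ in case (W)}.
\end{equation}

\begin{lemma}\label{lem:super}
Let $0\le f\le1$ and $\int f\,d\mu\ge\delta$, where $\sigma^{-3}\le\delta\le\frac12$. The density of $\iota$ under $f(x)f(y)\,d\gamma$ is at least $\delta^C/\sigma$ at every $\ell$ with $|\ell-I|\le C'\sigma$. The constant $C$ depends only on $C'$.
\end{lemma}

\begin{proof}
By \eqref{eq:Bernstein}, there is a positive integer $n\le C\sqrt{\log(1/\delta)}$ with $\mu(|u|>n\sigma)\le\delta/2$. Hence some set $\{|u-u_0|\le\sigma\}$ with $|u_0|\le n\sigma$ has $f$-mass at least $\delta/(2n)$. Restrict $f$ to this set, which only decreases the density. By \eqref{eq:positive}, $\la f,\Ms f\ra\ge\delta^2/(4n^2)\ge\sigma^{-10}$.

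Apply Lemma \ref{lem:LLT} with $\tau=u-u_0$ and $\lambda=(\ell-I-2u_0)/\sigma$, at the point $\lambda\sigma$. The main term is at least $e^{-(|\lambda|+2)^2/2}\la f,\Ms f\ra$. The error is at most $C\sigma^{-0.7}e^{-\lambda^2/2+2|\lambda|}\la f,\Ms f\ra$. Since $|\lambda|\le C\sqrt{\log(1/\delta)}\le C\sqrt{\log\sigma}$, the error is less than half the main term, and the main term is at least $\delta^C$.
\end{proof}

\subsection{Completing partial matchings}

For $\theta\in\R$, relax the problem to nonnegative matrices with row and column sums at most one:
\begin{equation}\label{eq:relaxed}
F_w(\theta)=\frac1N\bE\max_P\sum_{i,j}P_{ij}(w_{ij}+\theta-a\log P_{ij})-\theta .
\end{equation}
We view rows and columns as the vertices of a bipartite graph, and call their sums {\it loads}. The {\it slacks} of the maximizer are $p_i=1-\sum_jP_{ij}$ and $q_j=1-\sum_iP_{ij}$. Let $\delta_w(\theta)=\bE p_1$.

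The weights we use differ from $\iota$ by polynomials in $x$ and in $y$ separately. For $a>0$ the maximizer is unique by strict concavity. For $a=0$ it is almost surely a unique matching, since the weights of two matchings differ by a nonzero polynomial. The same holds on every subgraph. For $a>0$, put $\Ks_{ij}=\exp((w_{ij}+\theta)/a-1)$. Optimality gives $P_{ij}\le\Ks_{ij}$, with equality if $p_iq_j>0$. For all $a\in[0,1]$, therefore,
\begin{equation}\label{eq:stable}
p_iq_j>0\quad\Longrightarrow\quad w_{ij}\le1-\theta .
\end{equation}
For each sample, the maximum in \eqref{eq:relaxed} is convex in $\theta$ with derivative $\sum P_{ij}$, and tends to $0$ as $\theta\to-\infty$. By \eqref{eq:stable}, $P$ is doubly stochastic once $\theta>1+\max|w_{ij}|$. Thus the total slack is nonincreasing in $\theta$, and
\begin{equation}\label{eq:integral}
F_w(\theta)=-\theta+\int_{-\infty}^\theta(1-\delta_w)=A_a(w)+\int_\theta^\infty\delta_w .
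\end{equation}

\begin{lemma}\label{lem:delete}
Let $P$ be the maximizer on a finite bipartite graph, and $P^-$ the maximizer after a set $E$ of edges is deleted. Then $|\sum P_{ij}-\sum P^-_{ij}|\le\sum_EP_{ij}$. If $E$ consists of the edges at one vertex, the other slacks change in total by at most the load of that vertex, and those on the opposite side do not decrease.
\end{lemma}

\begin{proof}
Orient an edge from its row to its column if $P^->P$ there, and the other way if $P^-<P$. Decompose the flow $|P^--P|$ into directed cycles and directed paths from net sources to net sinks. Let $\Pi$ be the signed matrix of one piece. The entries and loads of $P+\Pi$ and $P^--\Pi$ lie between those of $P$ and $P^-$. If $\Pi$ avoids $E$, these matrices are feasible for the respective problems. By concavity in each entry, the sum of their values is at least that of $P$ and $P^-$, which contradicts uniqueness.

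So every piece meets $E$, and the pieces have total mass at most $\sum_EP_{ij}$. The signs alternate along each piece, which gives the first claim. In the second claim, all edges at the vertex have the same orientation. Each piece is then a path with one end at that vertex, and it changes only one other load. If the other end is on the opposite side, the load there decreases.
\end{proof}

Since $w^0$ is symmetric, a single function $f$ satisfies $f(x)=\bE[p_1|X_1=x]=\bE[q_1|Y_1=x]$ for the weights $w^0$. This is what will allow us to use \eqref{eq:positive}.

\begin{lemma}[\textbf{Decoupling of the slacks}]\label{lem:decouple}
For every bounded kernel $H\ge0$,
\[
\iint f(x)f(y)H(x,y)\,d\mu\,d\mu\le\bE[p_1q_1H(X_1,Y_1)]+\frac{\|H\|_\infty}N+\Big(\frac2N\sup_y\int H(x,y)^2d\mu(x)\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $q_j^-$ be the slacks after $X_1$ is deleted, and let $S(x)=\sum_jq_j^-H(x,Y_j)$. This random function is independent of $X_1$. Write $\bar S(x)=\bE S(x)$. By Lemma \ref{lem:delete},
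\[
\bar S(x)\ge N\int H(x,y)f(y)\,d\mu(y),\qquad\bE[p_1S(X_1)]\le N\bE[p_1q_1H(X_1,Y_1)]+\|H\|_\infty .
\]
Deleting one more vertex changes the vector $q^-$ by at most $1$ in $\ell^1$, where a deleted column is given slack zero. It thus changes $S$ by at most $\sup_y\|H(\cdot,y)\|_2$ in $L^2(\mu)$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM}, integrated over $x$, gives
\[
\bE\,(S(X_1)-\bar S(X_1))^2\le2N\sup_y\|H(\cdot,y)\|_2^2 .
\]
Combine these bounds with $\bE[p_1\bar S(X_1)]=\int f\bar S\,d\mu$.
\end{proof}

\begin{proposition}[\textbf{Completion}]\label{prop:complete}
In both cases, $\lim_{\theta\to\infty}\limsup_N\int_\theta^\infty\delta_{w^0}=0$.
\end{proposition}

\begin{proof}
Write $\delta=\delta(\theta)=\delta_{w^0}(\theta)=\int f\,d\mu$.

{\it Step 1: small $\theta$.} Suppose that $0\le\theta\le\sigma$ and $\delta\ge\sigma^{-2}$.

In case (F), let $H_0=e^\iota\one\{1-\theta<w^0\le2-\theta\}$. Then $\|H_0\|_\infty\le CNe^{-\theta}/\sigma$ and $\iint H_0\le C/\sigma$. By Markov's inequality, $\int H_0(x,y)\,d\mu(x)\le C/(\sigma\delta)$ for all $y$ in a set $E$ of measure at least $1-\delta/2$. Apply Lemma \ref{lem:decouple} to $H=H_0\one_E(y)$. Its first term on the right vanishes by \eqref{eq:stable}. Bound its left side by Lemma \ref{lem:super}, applied to $f\one_E$. After multiplying by $\sigma$, we get
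\[
(\delta/2)^C\le Ce^{-\theta}+C(e^{-\theta}/\delta)^{1/2}.
\]

In case (W), take $H=e^\iota\one\{-2\sigma<w^0\le-\sigma\}$. If $p_1q_1>0$, then $e^{\iota_{11}}=Ne^{1-\theta}P_{11}$. Since $\bE P_{11}\le1/N$, the same two lemmas give
\[
(\delta/2)^C\le e^{1-\theta}+e^{-\sigma}+(2e^{-\sigma})^{1/2}.
\]
In both cases $\delta\le Ce^{-c\theta}$. By monotonicity, $\delta(\theta)\le Ce^{-c\theta}+\sigma^{-2}$ for all $\theta\ge0$. Hence the integral of $\delta$ from $\theta$ to $9\sigma^{3/2}$ is at most $Ce^{-c\theta}+o(1)$.

{\it Step 2: intermediate $\theta$.} Let $s\le s_*$ satisfy $\Delta=\Delta(s)\ge\sigma^{3/2}$. Denote by $\tilde\gamma,\tilde\iota,\tilde\rho_k$ the objects associated with $e^s\ep$. Under $\tilde\gamma$, let $G_k,G_k'$ be the standardized versions of $x_k+y_k$ and $x_k-y_k$. They are independent, and
\begin{equation}\label{eq:chisq}
\tilde\iota=I-\Delta+\sum_k\frac{\tilde\rho_k}2(G_k^2-G_k'^2),\qquad\iota=I+\sum_k\frac{\rho_k}2\Big(\frac{1+\tilde\rho_k}{1+\rho_k}G_k^2-\frac{1-\tilde\rho_k}{1-\rho_k}G_k'^2\Big).
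\end{equation}
The mean of $\iota-I$ is $-\sum b_k(\rho_k-\tilde\rho_k)$. This is at least $-e^s\Delta$, because $dJ=b\,d\rho$. Also
\[
\frac{1-\tilde\rho_k}{1-\rho_k}=e^s\,\frac{\tilde\rho_k(1+\rho_k)}{\rho_k(1+\tilde\rho_k)}\le e^s .
\]
Put $\Delta_*=\min(\Delta^2/\sigma^2,\Delta)$. By \eqref{eq:Bernstein}, the event $E=\{\tilde\iota\le I-\Delta/2,\ \iota\ge I-2e^s\Delta\}$ has $\tilde\gamma$-probability at least $1-Ce^{-c\Delta_*}$.

Take $H=e^{\tilde\iota}\one_E$ and $\theta=\theta(s)=3e^s\Delta$. Both $L-I$ and $\log N-I$ are $O(\sigma)=o(\Delta)$. So $w^0>1-\theta$ on $E$, and $\int H^2d\mu(x)\le\|H\|_\infty\le Ne^{-\Delta/3}$. Lemma \ref{lem:decouple}, \eqref{eq:stable}, and \eqref{eq:positive} for $\tilde\gamma$ now give
\[
\delta(\theta(s))^2\le Ce^{-c\Delta_*}.
\]
We check that $\log\theta(s)=o(\Delta_*)$ uniformly. If $s\le1$, this follows from $\Delta_*\ge\Delta^{2/3}$. If $s\ge1$, then \eqref{eq:Delta} gives $\Delta_*\ge c\Delta$ and $s\le2s_*\Delta/I=o(\Delta)$.

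The equation $\Delta(s)=\sigma^{3/2}$ has its solution in $[0,1]$, again by \eqref{eq:Delta}. Since $\theta(s)$ is continuous, we conclude that $\delta(\theta)\le\theta^{-2}$ for $9\sigma^{3/2}\le\theta\le\theta(s_*)$. This range contributes $o(1)$ to the integral. At its end, $\Delta_*\ge I/8$, so $\delta(\theta(s_*))\le CN^{-c}$.

{\it Step 3: large $\theta$.} Let $\Theta=1+\max_{ij}|w^0_{ij}|$. Use \eqref{eq:chisq} with $\tilde\rho_k=0$, the bound $(1-\rho_k)^{-1}\le2+2b_1$, and \eqref{eq:Bernstein} with a union bound. This gives $\bE\Theta^2\le C(1+b_1)^2\log^2N=N^{o(1)}$. The average slack lies in $[0,1]$, is nonincreasing in $\theta$, and vanishes for $\theta>\Theta$. By the Cauchy--Schwarz inequality,
\[
\int_{\theta(s_*)}^\infty\delta\le\big(\bE\Theta^2\cdot\delta(\theta(s_*))\big)^{1/2}\to0.\qedhere
\]
\end{proof}

\subsection{Balancing the weights}

In this subsection and the next we are in case (F). The expected number of heavy edges at $x$ depends on $x$. We remove this dependence by subtracting a potential.

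\begin{lemma}\label{lem:balance}
There is a polynomial $\psi$ with $\int\psi\,d\mu=-\chi/2$ and $\|\psi\|_2\le C$ such that the following holds. Let $G_n=\{|\psi|\le n\}$ and
\[
D(x,y)=\exp\Big(-\psi(x)-\psi(y)-\frac{(u(x)+u(y))^2}{2\sigma^2}\Big).
\]
For each fixed $n\ge2$, $\ \limsup_N\big\|\one_{G_n}(x)\,\bE_\gamma[D\,\one_{G_n}(y)\,|\,x]-1\big\|_{L^2(\mu)}\le C/n$.
\end{lemma}

\begin{proof}
Let $B'=B-vv^T$ and $Q=h(B')-h(B)-vv^T/2$. We first show that
\begin{equation}\label{eq:Q}
|Q_{kl}|\le Cv_kv_l .
\end{equation}
Write $h(b)=b/2-1/4+\tilde h(b)$, with $\tilde h(b)=(\sqrt{1+4b^2}-2b)/4$. The function $\tilde h$ extends holomorphically to the complement of the arc $\{|z|=\frac12,\ \mathrm{Re}\,z\le0\}$, and it vanishes at infinity. Thus $\tilde h(b)=\frac1{2\pi\ii}\oint\tilde h(z)(b-z)^{-1}dz$ for $b\ge0$, on a fixed contour around the arc at distance at least $3/8$ from $[0,\infty)$. On this contour $|v^T(B-z)^{-1}v|\le2/3$, and
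\[
(B'-z)^{-1}-(B-z)^{-1}=\frac{(B-z)^{-1}vv^T(B-z)^{-1}}{1-v^T(B-z)^{-1}v}.
\]
Since $B$ is diagonal, \eqref{eq:Q} follows.

Put $\hat x_k=(x_k^2-1)/\sqrt2$, so that $u(x)=\sigma\la v,\hat x\ra$, and define
\[
\psi(x)=\sum_{k\ne l}Q_{kl}\hat x_k\hat x_l-\chi/2 .
\]
Its mean and norm are as stated. Choose a smooth $\eta_n$ with $\one_{[1-n,n-1]}\le\eta_n\le\one_{[-n,n]}$, and let
\[
U_n(x)=\bE_\gamma[\eta_n(\psi(x))\eta_n(\psi(y))D\,|\,x].
\]
The function $\one_{G_n}(x)\bE_\gamma[D\one_{G_n}(y)|x]$ lies between $U_n$ and $U_{n+1}$. So it suffices to prove $\limsup_N\bE(1-U_n)^2\le C/n^2$.

Let $y'$ be a copy of $y$ that is conditionally independent of $y$ given $x$. Both $\bE U_n$ and $\bE U_n^2$ are expectations of fixed smooth functions, with bounded derivatives, of the values of $\psi$ and $u/\sigma$ at $x,y,y'$. We use Lindeberg's replacement method, as in \cite{MOO}. Replace the independent triples $(\hat x_k,\hat y_k,\hat y_k')$, one at a time, by Gaussian triples with the same covariance. Each of the six arguments is affine in the $k$-th triple. The coefficients are independent of that triple and, by \eqref{eq:Q}, the slopes have $L^3$ norm at most $Cv_k$. By Taylor's formula, the total error is $O_n(\sum v_k^3)=O_n(1/\sigma)$.

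In the Gaussian model, $(\hat x,\hat y)$ becomes a pair $(g,g')$ with coordinate correlations $\rho_k^2=\rho(B_{kk})$, and $\hat y'$ becomes a conditionally independent copy of $g'$. We may also add to $\psi$ the diagonal terms $\sum Q_{kk}(g_k^2-1)$, whose $L^2$ norm is $O(1/\sigma)$. Then $\psi=g^TQg-\tr Q-\chi/2$.

For a symmetric matrix $S\ge0$, let
\[
\iota^S(g,g')=g^TSg'-g^Th(S)g-g'^Th(S)g'+\tr J(S).
\]
Diagonalizing $S$ shows that $e^{\iota^S}$ is the density of a coupling of $\mu$ with itself. The pair $(g,g')$ has density $e^{\iota^B}$. By \eqref{eq:chi}, $2\tr Q+\chi=\tr J(B')-\tr J(B)$. Hence, in the Gaussian model,
\[
D=\exp(\iota^{B'}-\iota^B).
\]
Multiplication by $D$ therefore turns the law of $(g,g')$ into another coupling of $\mu$ with itself. It follows that $0\le U_n\le1$ in this model, and that $1-\bE U_n\le2\bP(|\psi|>n-1)\le C/n^2$. This gives the required bound.
\end{proof}

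From now on, let $w(x,y)=w^0(x,y)-\psi(x)-\psi(y)$. For $\ell_0\in\R$, let $\mathcal T_{\ell_0}$ be the random rooted tree in which the edges from each vertex to its children have weights forming an independent Poisson process of intensity $e^{-\ell}d\ell$ on $(-\ell_0,\infty)$.

\begin{lemma}[\textbf{Local weak limit}]\label{lem:tree}
Fix $\ell_0$. There are sets $G$ with $\mu(G)\to1$ with the following property. Take two independent Poisson processes of intensity $N\mu$ on $G$, and add to the first a root with law $\mu(\cdot|G)$. Join $x$ in the first to $y$ in the second, with weight $w(x,y)$, if $w(x,y)>-\ell_0$. Then every ball of fixed radius around the root converges in law to the corresponding ball of $\mathcal T_{\ell_0}$.
\end{lemma}

\begin{proof}
{\it Degrees.} For a set $G$, put $\deg_\ell(x)=N\mu\{y\in G:w(x,y)>\ell\}$. We have
\[
N\,d\mu\,d\mu=\sqrt{2\pi}\sigma\,e^{-w-\psi(x)-\psi(y)}d\gamma,\qquad w=R+\tau(x)+\tau(y),
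\]
where $\tau=u-\psi+\frac12\log(\sqrt{2\pi}\sigma)$. First take $G=G_n$ with $n$ fixed, so that $\tau=u+o(\sigma)$ uniformly on $G$. Apply Lemma \ref{lem:LLT} with $\lambda=0$ to $f\one_Ge^{-\psi}$ and $\one_Ge^{-\psi}$, and integrate the density against $e^{-\ell'}$ over $\ell'>\ell$. Uniformly in $|f|\le1$, this gives
\[
\int_Gf\deg_\ell\,d\mu=e^{-\ell}\,\bE_\gamma[f(x)\one_G(x)\one_G(y)D]+o(1).
\]
Now use Lemma \ref{lem:balance} and let $n\to\infty$ slowly, with $n\le\log\sigma$. We obtain $\mu(G)\to1$ and
\begin{equation}\label{eq:degrees}
\int_G|\deg_\ell-e^{-\ell}|\,d\mu\to0,
\end{equation}
first for rational $\ell$ and then, by monotonicity, for all $\ell$. Finally, remove from $G$ the points where $\deg_{-\ell_0}>2e^{\ell_0}$. By \eqref{eq:degrees}, both the measure of this set and the integral of $\deg_{-\ell_0}$ over it tend to zero. Since $w$ is symmetric, \eqref{eq:degrees} remains true for $\ell\ge-\ell_0$.

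{\it Cycles.} Let $\Acal$ be the operator on $L^2(G,\mu)$ with kernel $N\one\{w>-\ell_0\}$. It is symmetric, with row integrals and norm at most $2e^{\ell_0}$. Its kernel is at most $C\sigma^3e^\iota$, where constants now depend on $\ell_0$. Hence
\[
\frac{\Acal^2(x,x')}N=\int\sqrt{\Acal(x,y)\Acal(x',y)}\,d\mu(y)\le C\sigma^3\exp\Big(-\sum_k\frac{\rho_k^2(x_k-x_k')^2}{8(1-\rho_k^2)}\Big).
\]
Also $\Acal^2(x,x')\le C\sigma^6\Ms^2(x,x')$. Under the probability measure $\Ms^2(x,x')\,d\mu\,d\mu$, the variables $x_k-x_k'$ are independent and $\Ncal(0,2-2\rho_k^2)$. Multiplying the two bounds and integrating,
\[
N^{-1}\tr\Acal^4\le C\sigma^9\prod_k(1+\rho_k^2/2)^{-1/2}\to0 .
\]
As $\|\Acal\|\le C$, we get $N^{-1}\tr\Acal^{2r}\to0$ for every fixed $r\ge2$.

{\it Exploration.} Consider the branching process started from the root in which a vertex at $x$ has children forming a Poisson process of intensity $\Acal(x,y)\,d\mu(y)$. By symmetry and the bound on row integrals, the intensity of each fixed generation is at most a constant times $\mu$. With \eqref{eq:degrees}, this shows that the weighted branching process converges locally to $\mathcal T_{\ell_0}$.

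The breadth-first exploration of the graph is obtained from this process by discarding children that fall in a region already explored. Up to a fixed depth, the two graphs agree unless there are two vertices, at an odd tree distance $2r-1\ge3$, whose locations satisfy $w>-\ell_0$. Sum over the generation of their last common ancestor and over the lengths of the two branches. The expected number of such pairs is then bounded by finitely many terms of the form $CN^{-1}\tr\Acal^{2r}$ with $r\ge2$, and so tends to zero.
\end{proof}

\subsection{The exact distance and the frozen phase}

\begin{lemma}\label{lem:limit}
For each $a\in[0,1)$ and $\theta\in\R$, $\delta_w(\theta)$ converges to a limit $\delta_a^*(\theta)$ that depends only on $a$ and $\theta$. For $a=0$, we have $\delta_0^*(\theta)=e^{-y}$, where $y>0$ solves $y^2=e^\theta(1-e^{-y})$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:delete}, adding or deleting $o(N)$ vertices in expectation changes $N^{-1}\bE\sum P_{ij}$ by $o(1)$. We also want to delete the edges with $w\le-\ell_0$. For $a=0$ and $\ell_0=\theta$, they carry no mass. For $a>0$, we use $P_{ij}\le\Ks_{ij}$ and \eqref{eq:intensity}. For every $n$, the expected mass of these edges, divided by $N$, is at most
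\[
2\mu(|\psi|>n)+C\int_{-\infty}^{2n-\ell_0}e^{(\ell+2n+\theta)/a}e^{-\ell}d\ell .
\]
Since $a<1$, this is uniformly small if first $n$ and then $\ell_0$ are large. It therefore suffices to show that, in the graph of Lemma \ref{lem:tree}, the expected load of the root converges to a limit determined by $\mathcal T_{\ell_0}$.

{\it The case $a>0$.} The optimality conditions give $P_{oo'}=\Ks_{oo'}\alpha_o\alpha_{o'}$ for adjacent vertices $o,o'$, where $\alpha=\min(1,1/\Ks\alpha)$. The load of $o$ is $\min(1,(\Ks\alpha)_o)$. The map $\alpha\mapsto\min(1,1/\Ks\alpha)$ reverses order. Its even iterates from $0$ thus bound $\alpha$ from below, and its odd iterates bound it from above. At the root, each iterate is a continuous function of the weights in a ball of fixed radius.

On $\mathcal T_{\ell_0}$, the even and odd iterates converge monotonically to $\alpha^-$ and $\alpha^+$, which are exchanged by the map. With $o$ the root, all limit points of the expected load lie between
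\[
\bE\min(1,(\Ks\alpha^-)_o)=\bE\sum_{o'\sim o}\Ks_{oo'}\alpha^+_o\alpha^-_{o'}\quad\text{and}\quad\bE\min(1,(\Ks\alpha^+)_o)=\bE\sum_{o'\sim o}\Ks_{oo'}\alpha^-_o\alpha^+_{o'} .
\]
These are equal, because a Poisson Galton--Watson tree with independent edge weights is invariant under exchanging the root with a neighbor (involution invariance, \cite{AS}).

{\it The case $a=0$.} We follow \cite{GNS}. Let $Z(\mathcal G,o)$ be the loss in optimal weight when the vertex $o$ is removed from the graph $\mathcal G$. Then $o$ is unmatched exactly when $Z(\mathcal G,o)=0$, and
\[
Z(\mathcal G,o)=\max\Big\{0,\ \max_{o'\sim o}\big(w_{oo'}+\theta-Z(\mathcal G-o,o')\big)\Big\}.
\]
If a large ball around the root is a tree, running this recursion from the value $0$ at depth $r$ gives a lower bound $Z_r$ for even $r$ and an upper bound for odd $r$. On $\mathcal T_\theta$, the numbers $w+\theta$ have intensity $e^\theta e^{-\ell}d\ell$ on $(0,\infty)$. By induction, for $z\ge0$,
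\[
\bP(Z_r\le z)=\exp(-y_re^{-z}),\qquad y_0=0,\qquad y_{r+1}=e^\theta\,\bE e^{-Z_r}=e^\theta\,\frac{1-e^{-y_r}}{y_r},
\]
with $y_1=e^\theta$. The weights have continuous laws, so the probabilities of the events $\{Z_r=0\}$ pass to the local limit. The even and odd $y_r$ converge monotonically to limits satisfying
$y_-y_+=e^\theta(1-e^{-y_-})=e^\theta(1-e^{-y_+})$. Hence $y_-=y_+=y$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorems \ref{thm:exact} and \ref{thm:frozen}}]
For $\theta<-1$, we treat the vertices with $|\psi|>|\theta|/4$ separately and use \eqref{eq:intensity} to get
\[
1-\delta_w(\theta)\le2\mu(|\psi|>|\theta|/4)+N\bE\min\big(1,e^{(w^0_{11}+\theta/2)/a}\big)\le C\theta^{-2}+Ce^{\theta/2}.
\]
For $a=0$, the minimum is read as $\one\{w^0_{11}+\theta/2\ge0\}$. By \eqref{eq:integral}, Lemma \ref{lem:limit} and dominated convergence,
\[
F_w(\theta)\to F^*(\theta):=-\theta+\int_{-\infty}^\theta(1-\delta_a^*).
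\]
Since $\int\psi\,d\mu=-\chi/2$, we have $A_a(w^0)+\chi=A_a(w)\le F_w(\theta)$. For a lower bound, use the maximizer for $w$ as a competitor in $F_{w^0}(\theta)$. Its slacks satisfy $|\bE p_1\psi(X_1)|\le C\sqrt{\delta_w(\theta)}$, so $F_{w^0}(\theta)\ge F_w(\theta)-\chi-C\sqrt{\delta_w(\theta)}$. By \eqref{eq:integral},
\[
F_w(\theta)-C\sqrt{\delta_w(\theta)}-\int_\theta^\infty\delta_{w^0}\ \le\ A_a(w^0)+\chi\ \le\ F_w(\theta).
\]
By Proposition \ref{prop:complete}, the left inequality at one large $\theta$ bounds the middle term from below. The right inequality then shows that $F^*$ is bounded below. So the nonincreasing function $\delta_a^*$ is integrable at $+\infty$ and tends to zero there. Letting $N\to\infty$ and then $\theta\to\infty$, we obtain
\begin{equation}\label{eq:g}
A_a(w^0)+\chi\to\gf(a):=\int_{-\infty}^0(1-\delta_a^*)-\int_0^\infty\delta_a^* .
\end{equation}
By Lemma \ref{lem:limit}, $1-\delta_0^*$ is the distribution function of $\log(Y^2/(1-e^{-Y}))$, where $Y$ is a standard exponential variable. Hence
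\[
\gf(0)=-2\bE\log Y+\bE\log(1-e^{-Y})=2\gE-1 .
\]
With \eqref{eq:reduction}, this proves Theorem \ref{thm:frozen} and the expansion in Theorem \ref{thm:exact}.

Finally, convexity gives $\bE W_2^2(\hat\mu_1,\mu_2)\le\bE W_2^2(\hat\mu_1,\hat\mu_2)$. The computation leading to \eqref{eq:reduction} also gives
\[
\bE W_2^2(\hat\mu_1,\mu_2)\ge\OT^{\ep_N}(\mu_1,\mu_2)-\ep_N\,\bE\max_i\iota(X_i,Y_1).
\]
By \eqref{eq:intensity}, the last expectation is at most $L+N\bE(w^0_{11})_+\le L+C$. This proves the one-sample statement.
\end{proof}

\subsection{The critical window}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:window}}]
We are in case (W). Put $U=(u(x)+u(y))/\sigma$ and
\[
H=e^\iota\,\Phi(t-U),\qquad H_0=e^\iota\one\{w^0\le0\},\qquad H_1=e^\iota\one\{w^0\le-\sqrt\sigma\}.
\]
Apply Lemma \ref{lem:LLT} with $\tau=u$ and $\lambda=0$. Integrate over $\ell$ from $-\sigma^{3/2}$ to the relevant threshold, and bound the remaining tails by Chebyshev's inequality. This gives
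\begin{equation}\label{eq:cut}
\sup_{|f|,|g|\le1}\Big|\iint f(x)g(y)(H_i-H)\,d\mu\,d\mu\Big|\to0,\qquad i=0,1 .
\end{equation}

{\it The relaxed population problem.} For $\theta\ge1$, let
\[
\bar F(\theta)=\max_\pi\iint\pi\,(\log H+\theta-\log\pi)\,d\mu\,d\mu-\theta,
\]
over densities $\pi\ge0$ whose marginal densities are at most one. Iterate the order-reversing map $\alpha\mapsto\min(1,e^{1-\theta}/H\alpha)$ from $0$, where $H$ acts as an integral operator. The even and odd iterates converge to functions $\alpha,\alpha'$, with values in $[e^{1-\theta},1]$, which are exchanged by the map. The density $\pi_\theta=e^{\theta-1}\alpha(x)\alpha'(y)H$ is feasible. Its marginals equal one where $\alpha<1$ and where $\alpha'<1$, respectively. The inequality
\begin{equation}\label{eq:dual}
P(\ell+\theta-\log P)\le\alpha\alpha'e^{\ell+\theta-1}-P\log(\alpha\alpha'),\qquad P\ge0,\ \ell\in\R,
\end{equation}
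shows that $\pi_\theta$ is optimal and that
\[
\bar F(\theta)=\iint\pi_\theta-\int\log\alpha-\int\log\alpha'-\theta .
\]
By uniqueness, $\pi_\theta$ is symmetric. Let $1-f$ be its marginal density, and let $\bar\delta=\int f\,d\mu=-\bar F'(\theta)$. Since $\pi_\theta=e^{\theta-1}H$ wherever $f(x)f(y)>0$, we have $\iint f(x)f(y)H\le e^{1-\theta}$. By \eqref{eq:Bernstein}, the set $\{|u|\le C\sigma\log(2/\bar\delta)\}$ carries at least half the mass of $f$. Restricting to it and using \eqref{eq:positive}, we get
\[
\tfrac14\bar\delta^2\,\Phi\big(t-C\log(2/\bar\delta)\big)\le e^{1-\theta},\qquad\text{so that}\qquad\bar\delta\le Ce^{-c\sqrt\theta}.
\]
Clearly $\bar F(\theta)\ge-\Psi_\ep(t)$. As $\theta\to\infty$, the measures $\pi_\theta\,d\mu\,d\mu$ are tight and their limit points are couplings. Lower semicontinuity of relative entropy then gives $\bar F(\theta)\to-\Psi_\ep(t)$. By the bound on $\bar\delta$, this convergence is uniform along our sequence. In view of Proposition \ref{prop:complete}, it remains to show that $F_{w^0}(\theta)-\bar F(\theta)\to0$ for each fixed $\theta$.

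{\it Upper bound.} On edges with $w^0_{ij}\le0$, use \eqref{eq:dual} with $\alpha(X_i)$ and $\alpha'(Y_j)$. Each other edge contributes at most $w^0_{ij}+\theta+1$, and by \eqref{eq:intensity} their expected total is $O(N/\sigma)$. By \eqref{eq:cut} for $H_0$, we get $F_{w^0}(\theta)\le\bar F(\theta)+o(1)$.

{\it Lower bound.} Let $\tilde P_{ij}=N^{-1}e^{\theta-1}\alpha(X_i)\alpha'(Y_j)H_1(X_i,Y_j)$. Given $X_i$, the $i$-th row sum has variance at most $e^{2\theta-\sqrt\sigma}$. By \eqref{eq:cut}, its conditional mean is within $o(1)$ of $1-f(X_i)$ in $L^1$. The same holds for columns. Scaling down the overloaded rows and columns gives a feasible $P\le\tilde P$ with $\bE\sum(\tilde P_{ij}-P_{ij})=o(N)$. Moreover,
\[
\sum_{i,j}P_{ij}(w^0_{ij}+\theta-\log P_{ij})\ge\sum_{i,j}P_{ij}\big(1-\log\alpha(X_i)-\log\alpha'(Y_j)\big).
\]
The last bracket is bounded by $2\theta$, so we may replace $P$ by $\tilde P$ on the right. Using \eqref{eq:cut} once more gives $F_{w^0}(\theta)\ge\bar F(\theta)-o(1)$.

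{\it Bounds on $\Psi_\ep$.} The function $-\log\Phi$ is convex, and $U$ has mean zero under every coupling. This gives the lower bound. For the upper bound, take $\pi=\gamma$. Then $U=\la v,\hat x+\hat y\ra$ has variance at most $4\|v\|^2\le1$ and uniformly exponential tails. Since $\max_kv_k\to0$, its limit laws are centered normal with variance at most one. Convexity completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:threshold}}]
The bias is nonnegative by \eqref{eq:reduction} and \eqref{eq:Jensen}. It is also nonincreasing in $N$. To see this, omit one point from each sample, average the optimal couplings over all $N^2$ choices, and use the joint convexity of $\KL$. Now compare $N$ with $\lceil e^{I+t\sigma}\rceil$ for fixed $t$, and apply Theorem \ref{thm:window}. Its upper bound tends to $0$ as $t\to+\infty$. Its lower bound is positive for every $t$ and tends to $\infty$ as $t\to-\infty$.
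\end{proof}

\subsection{Examples and discretization}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:BM}}]
Integration by parts and $dJ=b\,d\rho$ give
\[
\int_0^\infty J(x^{-\alpha})\,dx=\int_0^1\Big(\frac\rho{1-\rho^2}\Big)^{1-1/\alpha}d\rho=c_\alpha .
\]
By Riemann sums, $I(\ep)\sim c_\alpha(2c_0/\ep)^{1/\alpha}$ and $\sigma^2\sim I/\alpha$. Also
\begin{equation}\label{eq:excess}
2\sum_ks_k(1-\rho_k)=\int_0^\ep I(\ep')\,d\ep'-\ep I(\ep)\sim\frac{\ep I(\ep)}{\alpha-1}.
\end{equation}
The first claim now follows from Theorem \ref{thm:exact}.

For Wiener measure, $s_k=\pi^{-2}(k-\frac12)^{-2}$, so $b_k=n^2/(k-\frac12)^2$ with $n=\pi^{-1}\sqrt{2/\ep}$. We have
\[
J(x^{-2})=\frac12\log(1+x^{-2})+\frac12\log\frac{x^2+\sqrt{x^4+4}}{2(1+x^2)} .
\]
Sum this over $x=(k-\frac12)/n$. The first term gives $\frac12\log\cosh(\pi n)$, which is $n$ times its integral, minus $\frac12\log2+o(1)$. The second term is integrable and has an integrable second derivative, so the midpoint rule has error $O(1/n)$. Since $2c_2^2/\pi^2=c_W$,
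\[
I(\ep)=\sqrt{c_W/\ep}-\tfrac12\log2+o(1).
\]
The left side of \eqref{eq:excess} is therefore $\sqrt{c_W\ep}+o(\ep)$. Put $M=\sqrt{c_W/\ep_N}=\log N+\frac12\log2+o(1)$. Theorem \ref{thm:exact} gives
\[
\bE W_2^2(\hat\mu_1,\hat\mu_2)=\frac{c_W}M+\frac{c_W}{M^2}\Big[\frac12\log(\pi\log N)+\chi+1-2\gE+o(1)\Big],
\]
which is equivalent to the stated formula.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:sites}}]
The squared norms of the paths have the same expectations before and after discretization. Represent each path as $\xi^i(x)=\mathbb W(K^i_x)$, with $\mathbb W$ an isonormal process on $\Hc_{K^i}$. Given the sites, the array of changes in the inner products has the law of $\sum_ke_kX_{ik}Y_{jk}$. Here the $e_k$ are the singular values of $R_{12}-\frac1m\sum_lK^1_{x_l}\otimes K^2_{x_l}$. Each summand has Hilbert--Schmidt norm at most $\kappa_1\kappa_2$, so $\bE\sum e_k^2\le\kappa_1^2\kappa_2^2/m$.

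Apply \eqref{eq:iota} and \eqref{eq:Jensen} with $b_k=e_k/\eta$, and use $\phi(b)\le b^2/2$. Given the sites,
\[
\frac1N\bE\max_P\sum_{i,j}P_{ij}\sum_ke_kX_{ik}Y_{jk}\le\inf_{\eta>0}\Big(\eta\log N+\frac{\sum_ke_k^2}{2\eta}\Big)=\Big(2\log N\sum_ke_k^2\Big)^{1/2}.
\]
The same bound holds for the negative of the array. The expected optimal costs thus differ by at most twice the expectation of the right side. Jensen's inequality finishes the proof.
\end{proof}

\end{document}
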